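# EFFICIENT ESTIMATION IN SEMIPARAMETRIC GENERALIZED LINEAR MODELS WITH A DATA-DRIVEN NUMBER OF KNOTS

Claude

*Autonomous unpublished manuscript*

Chen (1995) conjectured that the regression spline maximum likelihood estimator of the parametric component stays efficient when the data choose the number of knots. We determine when this is true, for concave log-likelihoods, regular designs on $[0,1]^d$ and splines of degree above $d/2$. Suppose the nonparametric component has smoothness $p>d/2$ and is not itself a spline, and the least favorable direction belongs to the Besov space $B^{d/2}_{2,1}$. Then AIC and $V$-fold cross-validation give efficient estimators, and so does generalized cross-validation if the mean deviance exceeds $1/2$. For AIC and generalized cross-validation, the Besov condition is also necessary if root-$n$ consistency is to hold throughout a Hölder class when the parameter is zero. Without a condition on the least favorable direction, both the conjecture and the main theorem of Chen (1995) fail.

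*AMS subject classifications.* Primary 62G08; secondary 62F12, 62J12.

*Key words and phrases.* Regression spline, generalized cross-validation, AIC, semiparametric efficiency, undersmoothing.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X=(W,Z)\in R^J\times[0,1]^d$ and, given $X$, the response has distribution

$$
\exp[b_1(\theta_0(X))y+b_2(\theta_0(X))]\,\nu(dy),\qquad \theta_0(X)=W^T\alpha_0+g_0(Z). \tag{1}
$$

The functions $b_1,b_2$ are known, and $E(Y\mid X)=b_3(\theta_0(X))$ with $b_3=-b_2'/b_1'$. A common way to fit (1) is to replace $g_0$ by a spline with $K$ equal intervals on each axis, maximize the likelihood, and choose $K$ by a prediction criterion. The estimate $\hat\alpha_K$ is then reported with its ordinary standard error. This paper determines when that procedure is efficient.

Theorem 3 of Chen (1995) asserts that $n^{1/2}(\hat\alpha_K-\alpha_0)\to N(0,\Sigma^{-1})$, where $\Sigma$ is the efficient information, if $g_0$ has smoothness $p>d/2$ and $K\asymp n^\lambda$ is nonrandom with $\lambda<1/(3d)$. This range contains the order $n^{1/(2p+d)}$ that is optimal for $g_0$ only when $p>d$. Section 2 and Remark 2 of that paper conjecture that efficiency persists under generalized cross-validation (GCV) and similar rules.

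The answer depends on the least favorable direction $h$, which is a weighted regression of $W$ on $Z$. Let $e(K)$ be the $L_2$ distance from $h$ to the spline space. The deciding condition is

$$
\sum_{j\ge0}2^{jd/2}e(2^j)<\infty. \tag{2}
$$

Under the regularity conditions of Section 3 we prove the following.

1. If $p>d/2$ and (2) holds, then AIC and $V$-fold cross-validation give an efficient estimator of $\alpha_0$, and the same fit estimates $g_0$ at the rate of the best candidate $K$. GCV does so too if the mean deviance exceeds $1/2$. The search may extend to dimension $o(n/\log n)$. When $g_0$ is itself a spline, efficiency is asserted only if the smallest candidate tends to infinity (Theorems 2 and 3).

2. Take $\alpha_0=0$. For *every* design that violates (2), there is a fixed $g_0$ of smoothness above $d/2$ at which AIC is not even root-$n$ consistent. The same holds for GCV under the deviance condition (Theorem 4).

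3. In a logistic example with $h=0$, the thresholds $d/2$ for $p$ and $1/2$ for the mean deviance cannot be lowered. The exact upper limit for $\lambda$ there is $1/(2d)$ (Theorem 5).

Chen (1995) imposes no smoothness on $h$, but some is needed. Proposition 1 gives an example satisfying all of that paper's conditions in which its Theorem 3 and its conjecture both fail.

Section 2 discusses earlier work. The estimate is defined in Section 3 and the results are stated in Section 4. Section 5 contains the lemmas, and Sections 6 and 7 the proofs.

## 2. Remarks on the choice of the smoothing parameter

Rice (1986) showed that a smoothing parameter suited to $g_0$ can bias the estimate of $\alpha_0$. For the partially linear model, Chen and Shiau (1994) justified GCV and Mallows' $C_L$ for smoothing spline estimators modified to reduce this bias. Donald and Newey (1994) found that the bias of series least squares is governed by the product of the approximation errors of $g_0$ and $h$. For generalized models, Mammen and van de Geer (1997) and Wang, Liu, Liang and Carroll (2011) proved asymptotic normality when the smoothing parameter lies in a prescribed range of orders. Bickel and Ritov (2003) studied in general whether one fit can serve both a function and its functionals.

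The closest result we know is that of Qiu, Luedtke and Carone (2021). They prove efficiency of cross-validated series plug-in estimators under a condition that bounds the approximation error of the gradient by that of the function being fitted. Condition (2) makes no such comparison. It allows $h$ to be much rougher than $g_0$, and it has a converse. Estimators with explicit bias corrections can work under weaker smoothness assumptions; see Robins, Li, Tchetgen and van der Vaart (2008), Hirshberg and Wager (2021) and Gu (2026). Our subject is the uncorrected maximum likelihood fit, to which the conjecture refers.

The product bound does not yield (2), because the squared bias of a selected fit can be far larger than its variance. We use instead the fact that the selected $K$ has beaten each of $2K,4K,\dots$. This limits how much of $g_0$ can remain at every finer resolution, and summing over resolutions gives (2). The comparison resembles the one built into the method of Lepskii (1990).

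Several other ingredients have precedents. Theorem 2 is of the type proved for linear regression by Shibata (1981) and Li (1987). The barrier at dimension $n^{1/2}$ is familiar from Portnoy (1988). Our converse uses local alternatives, as in Leeb and Pötscher (2005). Rivoirard and Rousseau (2012) found a related bias caused by adaptive priors.

## 3. The estimate and the selection rules

Fix an integer $v$. Let $S_K$ be the $d$-fold tensor product of the splines of degree $v$ on $[0,1]$ with simple knots $k/K$. Put

$$
M_K=\{w^T\alpha+s(z):\alpha\in R^J,\ s\in S_K\},\qquad N_K=J+(K+v)^d .
$$

Then $M_K\subset M_L$ whenever $K$ divides $L$. Write $\ell(y,t)=b_1(t)y+b_2(t)$ and $l_n(\theta)=\sum_i\ell(Y_i,\theta(X_i))$. Let $\hat\theta_K=w^T\hat\alpha_K+\hat g_K$ maximize $l_n$ over $M_K$, and set $\hat\theta_K=0$ if there is no unique maximizer.

The selected value $\hat K$ is the smallest minimizer, over $\underline K_n\le K\le\overline K_n$, of one of

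$$
\begin{aligned}
\mathrm{AIC}(K)&=-2l_n(\hat\theta_K)+2N_K,\\
\mathrm{GCV}(K)&=D_K/(1-N_K/n)^2,\\
\mathrm{CV}(K)&=-2\sum_{b=1}^V\ \sum_{i\in I_b}\ell\big(Y_i,\hat\theta^{(b)}_K(X_i)\big).
\end{aligned}
$$

Here $D_K=2\sum_i\sup_t\ell(Y_i,t)-2l_n(\hat\theta_K)$ is the deviance. The number $V\ge2$ is fixed, the folds $I_b$ are nonrandom with $|I_b|\sim n/V$, and $\hat\theta_K^{(b)}$ is fitted without $I_b$. The mean deviance is

$$
\bar D=2E\big[\sup_t\ell(Y,t)-\ell(Y,\theta_0(X))\big].
$$

In the normal model, $\bar D=1$ and AIC is Mallows' criterion.

**CONDITION 1.** The function $g_0$ is continuous, and $v>d/2$.

**CONDITION 2.** The vector $W$ is bounded, $E\operatorname{Var}(W\mid Z)$ is nonsingular, and the density of $Z$ is bounded away from zero and infinity on $[0,1]^d$.

**CONDITION 3.** $\underline K_n^d=o(n^{1/2})$ and $n^{1/2}\le\overline K_n^d=o(n/\log n)$.

**CONDITION 4.** The functions $b_1,b_2$ have three continuous derivatives on $R$, with $b_1'>0$ and $b_3'>0$. Also $\partial^2\ell(y,t)/\partial t^2<0$ for all $t$ and all $y$ in an interval carrying $\nu$.

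Condition 2 is weaker than its counterpart in Chen (1995) and admits discrete $W$. Condition 3 allows $\underline K_n=1$. Condition 4 is the same as Chen's.

We write $\mathcal H^p$ for the Hölder space of functions whose derivatives of total order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$. This is our reading of "smoothness $p$"; for $d=1$ it agrees with Chen's definition.

## 4. Main results

Let $\omega=(b_1'b_3')(\theta_0(X))$, which is bounded away from zero and infinity. Define $\langle f,f'\rangle=E(\omega ff')$, with norm $\|\cdot\|$, and let $|\cdot|_\infty$ be the essential supremum. Put

$$
h(Z)=\frac{E(\omega W\mid Z)}{E(\omega\mid Z)},\qquad
\Sigma=E[\omega(W-h)(W-h)^T],\qquad
\xi=b_1'(\theta_0)\{Y-b_3(\theta_0)\}.
$$

Let $\pi_K$ and $\Pi_K$ be the orthogonal projections onto $S_K$ and $M_K$, applied to vectors coordinatewise. Set

$$
\theta_K=\Pi_K\theta_0,\quad r_K=\theta_0-\theta_K,\quad \rho_K=\|r_K\|,\quad R_K=\rho_K^2+N_K/n,
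$$

$$
e(K)=\|h-\pi_Kh\|,\qquad \Lambda_K=2\{l_n(\hat\theta_K)-l_n(\theta_0)\}.
$$

The empirical measure is $P_n$. A statement $T_K=O_p(a_K)$ holds *uniformly* if $\max_K|T_K|/a_K=O_p(1)$, and similarly for $o_p$. The symbol $\Delta_K$ denotes any remainder such that

$$
\max_K\,(n|\Delta_K|-\eta nR_K)_+=O_p(1)\quad\text{for every }\eta>0 .
$$

Such a remainder is uniformly $O_p(R_K)$ and uniformly $o_p(R_K+n^{-1/2})$.

The first theorem treats all consistent fits at once, so it applies to any way of selecting among them.

**THEOREM 1.** *Assume Conditions 1–4. Let $\epsilon_n\to0$ and $\mathscr A_n=\{K\le\overline K_n:\rho_K\le\epsilon_n\}$. With probability tending to one, $l_n$ has a unique maximizer on $M_K$ for every $K\in\mathscr A_n$. Uniformly on $\mathscr A_n$:*

(a) $|\hat\theta_K-\theta_0|_\infty=o_p(1)$ *and* $\|\hat\theta_K-\theta_K\|=O_p\{(N_K/n)^{1/2}(1+n^{1/2}R_K)\}$;

(b) $\|\hat\theta_K-\theta_0\|^2=R_K+\Delta_K$ *and* $\Lambda_K/n=N_K/n-\rho_K^2+\Delta_K$;

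(c) $\Sigma(\hat\alpha_K-\alpha_0)=P_n[\xi(W-\Pi_Kh)]+\langle h,r_K\rangle+O_p(R_K)$.

Let $R_n^*$ be the minimum of $R_K$ over $\underline K_n\le K\le\overline K_n$. The next theorem shows that the three rules do not undersmooth.

**THEOREM 2.** *Assume Conditions 1–4. Let $\hat K$ be chosen by AIC, by CV or, if $1/2<\bar D<\infty$, by GCV. Then $R_{\hat K}=O_p(R_n^*)$ and $\|\hat g_{\hat K}-g_0\|^2=O_p(R_n^*)$.*

If $g_0\in\mathcal H^p$ with $d/2<p\le v+1$ and $\underline K_n=O(n^{1/(2p+d)})$, this is the optimal rate $n^{-2p/(2p+d)}$ of Stone (1982). Efficiency requires two more conditions.

**CONDITION 5.** $R_n^*=o(n^{-1/2})$.

**CONDITION 6.** The series (2) converges.

Condition 5 holds if $\|g_0-\pi_Kg_0\|=o(K^{-d/2})$, as is seen by taking $K^d$ to be a small multiple of $n^{1/2}$. In particular it holds for every $p>d/2$. Condition 6 holds if $h\in\mathcal H^q$ for some $q>d/2$. By DeVore and Popov (1988) it says that $h\in B^{d/2}_{2,1}$, although the proofs do not use this description.

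Let $\hat\Sigma=P_n(\hat\omega\tilde W\tilde W^T)$, where $\hat\omega=(b_1'b_3')(\hat\theta_{\hat K})$ and $\tilde W$ is the residual from the $\hat\omega$-weighted least squares regression of $W$ on $S_{\hat K}$. Thus $(n\hat\Sigma)^{-1}$ is the usual covariance estimate that ignores the selection. The main result follows.

**THEOREM 3.** *Assume Conditions 1–6, and let $\hat K$ be as in Theorem 2. Then $\hat\alpha_{\hat K}-\alpha_0=O_p(n^{-1/2})$. If in addition $g_0$ belongs to no $S_K$, or $\underline K_n\to\infty$, then $\hat\Sigma\to\Sigma$ in probability and*

$$
n^{1/2}(\hat\alpha_{\hat K}-\alpha_0)=\Sigma^{-1}n^{1/2}P_n[\xi(W-h)]+o_p(1)\to N(0,\Sigma^{-1})\quad\text{in distribution.}
$$

When $\alpha_0=0$, we have $h=E(W\mid Z)$ for every $g_0$ and every link. Condition 6 is then a property of the design alone, and it cannot be weakened.

**THEOREM 4.** *Assume Conditions 2–4, $v>d/2$, $\alpha_0=0$ and $\underline K_n=1$. Let $\hat K$ be chosen by AIC or GCV. For GCV, assume that $1/2<\bar D<\infty$ whenever $|\theta_0|_\infty$ is small. If $E(W\mid Z)$ violates (2), then there is a $g_0\in\mathcal H^v$, of arbitrarily small norm, such that*

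$$
n^{1/2}|\hat\alpha_{\hat K}-\alpha_0|\to\infty\quad\text{in probability along a subsequence.}
$$

*The same conclusion holds for some sequence $\underline K_n\to\infty$.*

The assumption on $\bar D$ holds in the normal, logit and probit models. In the setting of Theorem 4, root-$n$ consistency at every $g_0$ in a small ball of $\mathcal H^p$, $d/2<p\le v$, is therefore *equivalent* to (2). The next theorem shows that Condition 5 and the restriction on $\bar D$ are needed as well.

**THEOREM 5.** *Consider binary logistic regression with $J=1$ and $\alpha_0>0$, under Conditions 1 and 3. Let $X$ have density proportional to $1/\omega$ on $[-1,1]\times[0,1]^d$, so that $h=0$.*

(a) *Let $\tilde K\le\overline K_n$ be any random sequence with $\rho_{\tilde K}=o_p(1)$. Then $n^{1/2}(\hat\alpha_{\tilde K}-\alpha_0)\to N(0,\Sigma^{-1})$ in distribution if and only if $R_{\tilde K}=o_p(n^{-1/2})$.*

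(b) *If $\bar D<1/2$, this convergence fails for GCV.*

**PROPOSITION 1.** *Consider the normal model with unit variance, $J=d=1$, $v\ge1$ and $v<p<v+1$, and assume Condition 3. There are a $g_0\in\mathcal H^p$ and a density of $X$, bounded away from zero and infinity on $[-1,1]\times[0,1]$, with the following property. For every random $\tilde K\le\overline K_n$ with $R_{\tilde K}=O_p(n^{-2p/(2p+1)})$, we have $n^{1/2}|\hat\alpha_{\tilde K}-\alpha_0|\to\infty$ in probability along a subsequence.*

REMARK 1. Proposition 1 covers $K\asymp n^{1/(2p+1)}$ and so contradicts Theorem 3 of Chen (1995). By Theorem 2 it also covers the three rules with $\underline K_n=1$. The gap in the original proof is its final step. There the population maximizer is replaced by $\alpha_0$ using a bound of order $K^{-p}$, which need not be $o(n^{-1/2})$.

REMARK 2. Theorem 1(c) gives the correct statement for nonrandom $K\asymp n^\lambda$. If $g_0\in\mathcal H^p$, $p\le v+1$ and $1/(4p)<\lambda<1/(2d)$, then $\hat\alpha_K$ is efficient if and only if $n^{1/2}\langle h,r_K\rangle\to0$. In the example of Theorem 5 with $\rho_K\asymp K^{-p}$, neither endpoint can be moved, and no consistent choice of $K\le\overline K_n$ is efficient when $p\le d/2$.

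REMARK 3. For binary responses, $\bar D$ is twice the mean entropy. It is below $1/2$ if, for instance, all success probabilities are below $0.06$. Thus GCV can fail with rare events where AIC and CV succeed. We do not treat $\bar D=1/2$, and we do not prove Theorem 4 for CV. All limits above are taken at a fixed distribution.

## 5. Preliminary lemmas

Conditions 1–4 are in force, and $c,C$ denote positive constants free of $n$ and $K$. Since $W-h$ is orthogonal to all functions of $Z$, every $f=w^T\alpha+s(z)$ with $s\in L_2$ satisfies

$$
\langle W-h,f\rangle=\Sigma\alpha,\qquad |\alpha|+\|s\|\le C\|f\|. \tag{3}
$$

For a function $u$ of $z$, the coefficient of $w$ in $\Pi_Ku$ is

$$
\Sigma_K^{-1}\langle h-\pi_Kh,u\rangle,\qquad \Sigma_K=\Sigma+\langle h-\pi_Kh,(h-\pi_Kh)^T\rangle. \tag{4}
$$

We use the following standard facts [de Boor (1978), Schumaker (1981)]. The tensor B-splines $B_k$ are nonnegative, sum to one and have supports of volume $O(K^{-d})$. Also $B_kB_l=0$ when the multi-indices satisfy $|k-l|_\infty>v$. For $s=\sum\beta_kB_k$,

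$$
\|s\|^2\asymp K^{-d}\sum\beta_k^2,\qquad |s|_\infty\asymp\max|\beta_k|.
$$

The uniform distance from a continuous function to $S_K$ tends to zero, and it is $O(K^{-p})$ on $\mathcal H^p$ for $p\le v+1$. In one dimension, the $L_2$ distance from $f$ to $S_K$ is at most $CK^{-v}\|f^{(v)}\|_{L_2}$.

Let $\{\phi_a\}$ be the basis of $M_K$ formed by the coordinates of $w$, with masses $\mu_a=1$, and the B-splines, with masses $\mu_a=K^{-d}$. By (3), $f=\sum c_a\phi_a$ satisfies

$$
\|f\|^2\asymp\sum\mu_ac_a^2,\qquad |f|_\infty\asymp\max|c_a|,\qquad |f|_\infty\le CN_K^{1/2}\|f\|. \tag{5}
$$

The first lemma adapts arguments of Demko (1977) and Huang (2003).

**LEMMA 1.** *For $f\in M_K$, $|f|_\infty\le C\max_a|\langle f,\phi_a\rangle|/\mu_a$. Hence $|\Pi_Kf|_\infty\le C|f|_\infty$ for every bounded $f$, $|r_K|_\infty\to0$ as $K\to\infty$, and $\max_{K\in\mathscr A_n}|r_K|_\infty\to0$.*

PROOF. Call the maximum $m$ and write $f=w^T\alpha+s$. By (5), $\|f\|^2\le m\sum\mu_a|c_a|\le Cm\|f\|$. Thus $|\alpha|\le Cm$ and $K^d|\langle s,B_k\rangle|\le Cm$.

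The matrix $A=(K^d\langle B_k,B_l\rangle)$ has spectrum in an interval $[c_1,c_2]\subset(0,\infty)$ free of $K$. The series $A^{-1}=c_2^{-1}\sum_j(I-A/c_2)^j$ gives

$$
|(A^{-1})_{kl}|\le c_1^{-1}(1-c_1/c_2)^{|k-l|_\infty/v}.
$$

So $A^{-1}$ has bounded absolute row sums, and $|s|_\infty\le Cm$. The bound on $\Pi_K$ follows because $|\langle f,\phi_a\rangle|\le C\mu_a|f|_\infty$, and it implies $|r_K|_\infty\to0$. Finally, only finitely many $K$ have $|r_K|_\infty>\eta$, and each of them has $\rho_K>0$. □

Put $h_0=\pi_1h$ and $h_i=\pi_{2^i}h-\pi_{2^{i-1}}h$ for $i\ge1$. Define

$$
a_i=2^{id/2}\|h_i\|,\qquad \Gamma(K)=\sum_{j\ge0}(2^jK)^{d/2}e(2^jK).
$$

**LEMMA 2.** (a) *If (2) holds, then $\Gamma$ is bounded and $\Gamma(K)\to0$.*

(b) *If (2) fails, then for all $M,\eta>0$ there is a spline $u\in\bigcup_iS_{2^i}$ with $|\langle h,u\rangle|=M$ and $\|\pi_Ku\|\le\eta K^{d/2}$ for every $K$.*

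PROOF. For $s\in S_K$, scaling on each cell gives $\|\partial_j^vs\|\le CK^v\|s\|$. Apply the univariate approximation bound in each coordinate in turn, using Lebesgue orthogonal projections. This gives

$$
\|s-\pi_Ls\|\le C\min\{1,(K/L)^v\}\|s\|\qquad(s\in S_K,\ L\ge1). \tag{6}
$$

Since $h=\sum h_i$ in $L_2$,

$$
L^{d/2}e(L)\le C\sum_ia_i\min\{(L/2^i)^{d/2},(2^i/L)^{v-d/2}\}.
$$

Summing over $L=2^jK$ and using $v>d/2$, we get

$$
\Gamma(K)\le C\sum_ia_i\min\{1,(2^i/K)^{v-d/2}\}. \tag{7}
$$

Under (2), $\sum a_i<\infty$ because $\|h_i\|\le e(2^{i-1})$. Part (a) follows by dominated convergence.

If (2) fails, (7) shows that $\sum a_i=\infty$ for some coordinate of $h$. For that coordinate, put $u_I=\sum_{i=1}^I2^{id/2}h_i/\|h_i\|$, omitting zero terms. Then $|\langle h,u_I\rangle|\to\infty$. As $h_i\perp S_{2^{i-1}}$, (6) gives $\|\pi_Kh_i\|\le C\min\{1,(K/2^i)^v\}\|h_i\|$. Hence $\|\pi_Ku_I\|\le CK^{d/2}$ for all $I$ and $K$. Take $u=Mu_I/|\langle h,u_I\rangle|$ with $I$ large. □

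Let $F=1+|Y|$. The range of $b_1$ is open and $\theta_0$ is bounded, so $E(e^{cF}\mid X)\le C$. Write $\bar P_n=P_n-P$ and

$$
x_K=\log(2K),\qquad \gamma_n=(\overline K_n^d\log n/n)^{1/2}\to0.
$$

Define $\zeta_K\in M_K$ by $\langle\zeta_K,f\rangle=P_n(\xi f)$ for $f\in M_K$.

**LEMMA 3.** *Let $U=U_K(X,Y)$ be nonrandom functions with $|U|\le CF$. The following hold uniformly in $K\le\overline K_n$ and $f,f'\in M_K$.*

(a) *For nonrandom bounded functions $q_K$ of $x$,*
$$\bar P_n(Uq_K)=O_p\{\|q_K\|(x_K/n)^{1/2}+|q_K|_\infty x_K/n\}.$$

(b) *Uniformly also in $a$,* $\bar P_n(U\phi_a)=O_p(\gamma_n\mu_a)$, $\bar P_n(Uf\phi_a)=O_p(\gamma_n\mu_a|f|_\infty)$ *and* $\bar P_n(Uff')=O_p(\gamma_n\|f\|\|f'\|)$.

(c) $\bar P_n(Uf)=O_p\{(N_K/n)^{1/2}\|f\|\}$ *and* $\|\zeta_K\|^2=N_K/n+\Delta_K$.

PROOF. For $m\ge2$, $E|Uq|^m\le m!\,C^m\|q\|^2|q|_\infty^{m-2}$. By Bernstein's inequality,

$$
|\bar P_n(Uq)|\le C\{\|q\|(x/n)^{1/2}+|q|_\infty x/n\} \tag{8}
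$$

except with probability $2e^{-x}$. Take $x=Ax_K$. Since $\sum_K(2K)^{-A}\to0$ as $A\to\infty$, (a) follows.

Next apply (8), with $x$ a large multiple of $\log n$, to all $\phi_a$ and all nonzero products $\phi_a\phi_b$. This gives the first bound in (b), and $\bar P_n(U\phi_a\phi_b)=O_p\{\gamma_n\min(\mu_a,\mu_b)\}$. Therefore $\sum_b|\bar P_n(U\phi_a\phi_b)|=O_p(\gamma_n\mu_a)$. The other two bounds follow from (5) and the Cauchy–Schwarz inequality.

For (c) we use Theorem 4 of Adamczak (2008), in the following form. Let $T=\sup_\varphi|\sum_i\varphi(O_i)|$ for independent, identically distributed $O_i$ and a countable class of centered functions. Put $\sigma^2=n\sup E\varphi^2$, and let $b$ be the exponential Orlicz norm of $\max_i\sup_\varphi|\varphi(O_i)|$. Then for $0<\eta<1$,

$$
P\{|T-ET|>\eta ET+2\sigma x^{1/2}+C_\eta bx\}\le8e^{-x}.
$$

Take $\varphi=Uf-P(Uf)$ with $f\in M_K$, $\|f\|\le1$, and put $T_K=n^{-1/2}T$. Expansion in an orthonormal basis gives $ET_K\le CN_K^{1/2}$. Also $\sigma^2\le Cn$, and $b\le CN_K^{1/2}\log n$ by (5). With $x=Ax_K$ we obtain, uniformly,

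$$
|T_K-ET_K|\le\eta ET_K+O_p(x_K^{1/2})+o_p(N_K^{1/2}). \tag{9}
$$

This proves the first claim.

If $U=\xi$, then $T_K^2=n\|\zeta_K\|^2=|n^{-1/2}\sum V_i|^2$. Here the $V_i$ are centered vectors in $R^{N_K}$ with identity covariance and $E|V_i|^4\le CN_K^2$. Thus $ET_K^2=N_K$ and $\operatorname{Var}(T_K^2)\le2N_K+CN_K^2/n\le CN_K$. It follows that $E|T_K-N_K^{1/2}|\le C$. Combine this with (9) and the fact that $x_K/N_K\to0$ as $K\to\infty$. □

## 6. Proofs of the theorems

### 6.1. Proof of Theorem 1

All bounds are uniform on $\mathscr A_n$. We drop the subscript $K$ from $r,\rho,R,N,\zeta$. Primes on $\ell$ denote derivatives in its second argument. Put $\tau=-\ell''(Y,\theta_0)$, so that $E(\tau\mid X)=\omega$.

For $\delta\in M_K$ with $|\delta|_\infty\le1$, let $t=\delta-r$, so that $\theta_K+\delta=\theta_0+t$. Taylor's formula and $r\perp M_K$ give, for $f\in M_K$,

$$
P_n[\ell'(Y,\theta_K+\delta)f]=\langle\zeta-\delta,f\rangle-\bar P_n(\tau tf)+P_n(Qt^2f),\qquad|Q|\le CF. \tag{10}
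$$

Let $\mathcal E(\delta)\in M_K$ represent the last two terms as a linear functional of $f$. The likelihood equations are $\delta=\zeta+\mathcal E(\delta)$.

By Lemmas 1 and 3(b), $|\zeta|_\infty=O_p(\gamma_n)$ and, uniformly in $\delta$,

$$
|\mathcal E(\delta)|_\infty\le O_p(\gamma_n)(|\delta|_\infty+|r|_\infty)+O_p(1)(|\delta|_\infty+|r|_\infty)^2 .
$$

Let $\beta_n=\gamma_n^{1/2}+\max_{\mathscr A_n}|r_K|_\infty\to0$. With probability tending to one, the continuous map $\zeta+\mathcal E(\cdot)$ sends $\{|\delta|_\infty\le\beta_n\}$ into itself for every $K\in\mathscr A_n$. Brouwer's theorem gives a solution. Lemma 3(b) gives $P_nf^2\ge c\|f\|^2$ on $M_K$, so $l_n$ is strictly concave there and the solution is its unique maximizer. From now on $\delta=\hat\theta_K-\theta_K$, and $|t|_\infty=o_p(1)$.

By Lemma 3,

$$
P_n(Ff^2)=O_p(\|f\|^2),\qquad P_n(Ft^2)=O_p(\|\delta\|^2+R),
$$

$$
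\bar P_n(\tau tf)=o_p(1)\{\|\delta\|+(N/n)^{1/2}\}\|f\|.
$$

Also $|P_n(Qt^2f)|\le C|t|_\infty\{P_n(Ft^2)P_n(Ff^2)\}^{1/2}$. Hence $\|\mathcal E(\delta)\|=o_p(\|\delta\|+R^{1/2})$, and so

$$
\|\delta\|=O_p(R^{1/2}),\qquad\|\delta-\zeta\|=o_p(R^{1/2}),\qquad P_n(Ft^2)=O_p(R). \tag{11}
$$

By (5) and (11), the last term of (10) is also $O_p(N^{1/2}R\|f\|)$. Using this bound instead gives $\|\delta\|=O_p\{(N/n)^{1/2}+N^{1/2}R\}$, which completes (a).

Since $\|t\|^2=\|\delta\|^2+\rho^2$, the first part of (b) follows from (11) and Lemma 3(c). Expanding $t^2=\delta^2-2r\delta+r^2$ and applying parts (b), (c) and (a) of Lemma 3 to the three terms gives

$$
\bar P_n(Ut^2)=o_p(R). \tag{12}
$$

A Taylor expansion of $l_n$ now yields

$$
\begin{aligned}
\Lambda_K/n&=2P_n(\xi t)-P_n(\tau t^2)+o_p(R)\\
&=\|\zeta\|^2-\rho^2-2\bar P_n(\xi r)+o_p(R).
\end{aligned} \tag{13}
$$

By Lemma 3(a), $\bar P_n(Ur)=\Delta_K$ for any $U$ as in that lemma. This proves (b).

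For (c), put $f=W-\Pi_Kh$, whose coordinates lie in $M_K$ and are bounded by Lemma 1. By (3) and $\langle W,r\rangle=0$,

$$
\Sigma(\hat\alpha_K-\alpha_0)=\langle W-h,\delta-r\rangle=\langle f,\delta\rangle+\langle h,r\rangle.
$$

Insert $f$ in (10), whose left side is zero. Lemma 3(a) and (c) with $U=\tau f$, together with (11), show that the last two terms are $O_p(R)$. Thus $\langle f,\delta\rangle=P_n(\xi f)+O_p(R)$. □

### 6.2. Proof of Theorem 2

*Step 1: the CV criterion.* Let $\mathrm{CV}_0=-2l_n(\theta_0)$ and $\mathcal D(t)=2P[\ell(Y,\theta_0)-\ell(Y,\theta_0+t)]$. For $|t|_\infty,|t'|_\infty\le1$, Taylor's formula gives

$$
\mathcal D(t)-\mathcal D(t')=\|t\|^2-\|t'\|^2+O\{|t-t'|_\infty(\|t\|^2+\|t'\|^2)\}. \tag{14}
$$

Take $t=\hat\theta_K^{(b)}-\theta_0$ and $t'=\hat\theta_L^{(b)}-\theta_0$, with $K\le L$ in $\mathscr A_n$. The two log-likelihoods differ by at most $CF|t-t'|$. Apply (8) on fold $b$, conditionally on the other folds, with $x=Ax_L$, and sum the probabilities over pairs. The fold average corresponding to (14) then differs from (14) by

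$$
O_p\{\|t-t'\|(x_L/n)^{1/2}+x_L/n\}, \tag{15}
$$

uniformly. The same holds with $t'=0$ and $L=K$. Theorem 1 applies to each training sample, and hence on $\mathscr A_n$

$$
\{\mathrm{CV}(K)-\mathrm{CV}_0\}/n=\rho_K^2+\frac V{V-1}\frac{N_K}n+\Delta_K. \tag{16}
$$

*Step 2: $\rho_{\hat K}=o_p(1)$.* Fix $K$ with $\rho_K>0$. In the finite-dimensional span of $M_K$ and $\theta_0$, consider the sphere of radius $\rho_K$ about $\theta_0$. The expected log-likelihood ratio is negative on this compact set. By the uniform law of large numbers, $l_n(\theta)-l_n(\theta_0)\le-cn$ on the sphere with probability tending to one, where $c$ may depend on $K$. Concavity extends the bound to the exterior, and so to $M_K$. The same argument applies on each fold. Thus $\Lambda_K\le-cn$ and $\mathrm{CV}(K)-\mathrm{CV}_0\ge cn$ with probability tending to one.

Now compare $\hat K$ with $\overline K_n$, using Theorem 1(b) and (16). For AIC this gives $\Lambda_{\hat K}\ge-o_p(n)$. For GCV the same follows from $D_{\hat K}\le\mathrm{GCV}(\overline K_n)=n\bar D+o_p(n)$. For CV it gives $\mathrm{CV}(\hat K)-\mathrm{CV}_0\le o_p(n)$. In each case $P(\hat K=K)\to0$.

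Since $\rho_K\to0$, we conclude that $\rho_{\hat K}=o_p(1)$. Choose $\epsilon_n\to0$ so slowly that $\mathscr A_n$ contains a minimizer $K^*$ of $R_K$ over the search range, and contains $\hat K$ with probability tending to one.

*Step 3: comparison with $K^*$.* For AIC and GCV, uniformly over candidates $L$,

$$
\Lambda_L-\Lambda_{\hat K}\le\{\kappa+o_p(1)\}(N_L-N_{\hat K}), \tag{17}
$$

where $\kappa=2$ and $\kappa=2\bar D$, respectively. For AIC this is immediate. For GCV,

$$
\Lambda_L-\Lambda_{\hat K}=D_{\hat K}-D_L\le\frac{D_{\hat K}}n\cdot\frac{2-(N_L+N_{\hat K})/n}{(1-N_{\hat K}/n)^2}\,(N_L-N_{\hat K}),
$$

and $D_{\hat K}/n\to\bar D$ by Step 2 and Theorem 1(b). Up to this point only $\bar D<\infty$ has been used.

Take $L=K^*$. By Theorem 1(b), or by (16) with $\kappa-1=V/(V-1)$,

$$
\rho_{\hat K}^2+(\kappa-1)N_{\hat K}/n\le\rho_{K^*}^2+(\kappa-1)N_{K^*}/n+\Delta_{\hat K}+\Delta_{K^*}.
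$$

As $\kappa>1$, we may take $\eta<\min(1,\kappa-1)$ in the definition of $\Delta_K$. This gives $R_{\hat K}\le CR_n^*+O_p(1/n)=O_p(R_n^*)$. The bound for $\hat g_{\hat K}$ follows from (3) and Theorem 1(b). □

### 6.3. Proof of Theorem 3

By Theorem 2 and Condition 5, we may work on the event $\{R_{\hat K}\le n^{-1/2},\ \hat K\in\mathscr A_n\}$. Let $L_j=2^j\hat K$ for $0\le j\le m$, where $m$ is the largest integer with $L_m^d\le n^{1/2}$. The $L_j$ are candidates and their spaces are nested. Hence $\rho_{L_j}\le\rho_{\hat K}$ and $R_{L_j}\le Cn^{-1/2}$.

We claim that, uniformly in $j$,

$$
\|\theta_{L_j}-\theta_{\hat K}\|=O_p(L_j^{d/2}n^{-1/2}). \tag{18}
$$

Write $L=L_j$, $y=\|\theta_L-\theta_{\hat K}\|$ and $s=(N_L/n)^{1/2}$. By Theorem 1(a), the fits at $L$ and $\hat K$ are within $O_p(s)$ of $\theta_L$ and $\theta_{\hat K}$. The same is true of the fits on each training sample.

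For AIC and GCV, put $f=\hat\theta_{\hat K}-\hat\theta_L\in M_L$ and expand $l_n$ about its maximizer $\hat\theta_L$. The linear term vanishes, so Theorem 1(a) and Lemma 3(b) give

$$
\Lambda_L-\Lambda_{\hat K}=n\{P_n(\tau f^2)+o_p(1)P_n(Ff^2)\}=n\{1+o_p(1)\}\|f\|^2 .
$$

By (17), $\|f\|=O_p(s)$, which proves (18).

For CV, use (14) and (15) with $K=\hat K$. Orthogonality gives $\|t\|^2-\|t'\|^2=y^2+O_p(s^2)$. Also

$$
\|t-t'\|\le y+O_p(s),\quad |t-t'|_\infty\le CN_L^{1/2}\|t-t'\|,\quad \|t\|^2+\|t'\|^2=O_p(n^{-1/2}).
$$

Therefore

$$
0\ge\{\mathrm{CV}(\hat K)-\mathrm{CV}(L)\}/n=y^2+O_p(ys+s^2),
$$

and (18) holds in this case too.

Now write

$$
r_{\hat K}=\sum_{j<m}(\theta_{L_{j+1}}-\theta_{L_j})+r_{L_m}.
$$

The $j$th term is orthogonal to $M_{L_j}$ and has norm $O_p(L_j^{d/2}n^{-1/2})$, uniformly in $j$. The last term is orthogonal to $M_{L_m}$ and has norm at most $n^{-1/4}\le CL_m^{d/2}n^{-1/2}$. In the inner product with each term we may thus replace $h$ by $h-\pi_{L_j}h$. This yields

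$$
n^{1/2}|\langle h,r_{\hat K}\rangle|\le O_p(1)\sum_{j\le m}L_j^{d/2}e(L_j)\le O_p(1)\,\Gamma(\hat K).
$$

Next, $\|h-\Pi_Kh\|\le e(K)$ and $e(K)x_K^{1/2}\le C\Gamma(K)$. Lemmas 1 and 3(a) give

$$
n^{1/2}|P_n[\xi(h-\Pi_{\hat K}h)]|\le O_p(1)\Gamma(\hat K)+o_p(1).
$$

By Theorem 1(c),

$$
n^{1/2}\Sigma(\hat\alpha_{\hat K}-\alpha_0)=n^{1/2}P_n[\xi(W-h)]+O_p(1)\Gamma(\hat K)+o_p(1).
$$

Lemma 2(a) gives root-$n$ consistency. If $g_0$ lies in no $S_K$, then every $\rho_K$ is positive by (3), and Step 2 of Section 6.2 shows that $\hat K\to\infty$ in probability. This also holds when $\underline K_n\to\infty$. In either case $\Gamma(\hat K)=o_p(1)$, and the central limit theorem applies because $\xi(W-h)$ has covariance $\Sigma$.

Finally, $P_n(\hat\omega f^2)=\{1+o_p(1)\}\|f\|^2$ uniformly on $M_{\hat K}$. Minimizing both sides over the spline part of $f$ gives $\hat\Sigma=\Sigma_{\hat K}+o_p(1)=\Sigma+o_p(1)$. □

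### 6.4. Proof of Theorem 4

We first perturb a spline. Fix $G\in S_{K_0}$, where $K_0$ is a power of 2 and $|G|_\infty$ is small, and fix a lower endpoint $\underline K\le K_0$. All quantities refer to the model with $\theta_0=G$.

Given a large $M$, put $K_1=\lceil M^3\rceil$ and take $u$ from Lemma 2(b) with $\eta=K_1^{-d/2}$. For $f=w^T\alpha+s\in M_K$ we have $\langle u,f\rangle=\alpha^T\langle h,u\rangle+\langle\pi_Ku,s\rangle$. So by (3),

$$
\|\Pi_Ku\|\le C\{M+(K/K_1)^{d/2}\}. \tag{19}
$$

By (4), the coefficient $\alpha_K(u)$ of $w$ in $\Pi_Ku$ satisfies

$$
|\alpha_K(u)|\ge cM-C\qquad(K\le K_1). \tag{20}
$$

The constants do not depend on $M$.

Let $Q_n$ be the law of the sample when the index is $G+n^{-1/2}u$. Its log-likelihood ratio against $G$ is $n^{1/2}P_n(\xi u)-\|u\|^2/2+o_p(1)$, so the two sequences of laws are contiguous. Under $G$, Theorem 2 gives $R_{\hat K}=O_p(1/n)$. Thus $\hat K$ is tight, and $G\in S_{\hat K}$ with probability tending to one. These facts and (17) carry over to $Q_n$.

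Fix $K$ with $G\in S_K$. By (11), (13) and Le Cam's third lemma, under $Q_n$,

$$
n^{1/2}(\hat\theta_K-G)\to\Xi_K+\Pi_Ku,\qquad\Lambda_K\to\|\Xi_K+\Pi_Ku\|^2
$$

in distribution, where $\Xi_K$ is standard normal in $M_K$. In particular $n^{1/2}\hat\alpha_K\to N(\alpha_K(u),\Sigma_K^{-1})$.

Consider $K>K_1$. Since $\Lambda_{K_0}\ge0$ with probability tending to one, (17) with $L=K_0$ gives

$$
\limsup_nQ_n(\hat K=K)\le P\big\{\|\Xi_K\|+\|\Pi_Ku\|\ge[\kappa(N_K-N_{K_0})]^{1/2}\big\}.
$$

By (19), $\sup_{K>K_1}\|\Pi_Ku\|/N_K^{1/2}\to0$ as $M\to\infty$. Since $\kappa>1$, Gaussian concentration bounds the right side by $e^{-cN_K}$ for large $M$. Tightness of $\hat K$ allows these bounds to be summed over $K$. For $K\le K_1$ we use (20) and $\Sigma_K\ge\Sigma$. For each fixed $A$ and all large $M$, we obtain

$$
\limsup_nQ_n(n^{1/2}|\hat\alpha_{\hat K}|\le A)\le\sum_{K>K_1}e^{-cN_K}+CK_1e^{-cM^2}. \tag{21}
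$$

The right side tends to zero as $M\to\infty$.

We now iterate. Fix a small $\epsilon>0$, and set $G_0=0$ and $n_0=1$. Given $G_{l-1}$, use (21) to choose a dyadic spline $u_l$ and then $n_l\ge2n_{l-1}$ such that $G_l=G_{l-1}+n_l^{-1/2}u_l$ satisfies

$$
P_{G_l}(n_l^{1/2}|\hat\alpha_{\hat K}|\le l)\le1/l,\qquad\|G_l-G_{l-1}\|_{\mathcal H^v}\le\epsilon2^{-l}/n_{l-1}.
$$

The probability refers to a sample of size $n_l$. The limit $g_0$ has $\mathcal H^v$ norm at most $\epsilon$, and $|g_0-G_l|_\infty\le1/n_l$. The Kullback–Leibler divergence between the two laws of $n_l$ observations is therefore $O(1/n_l)$. Hence $P_{g_0}(n_l^{1/2}|\hat\alpha_{\hat K}|\le l)\to0$.

Taking $\underline K=1$ at every stage proves the first assertion. For the second, take $\underline K=l$ and $K_0\ge l$ at stage $l$, and put $\underline K_n=l$ for $n_l\le n<n_{l+1}$. □

### 6.5. Proof of Theorem 5

The inner product is now a multiple of the Lebesgue one, and $h=0$. Theorem 1(c) reads

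$$
\Sigma(\hat\alpha_K-\alpha_0)=P_n(\xi W)+O_p(R_K), \tag{22}
$$

which proves sufficiency in (a).

For necessity we use the notation of Section 6.1 and expand the equation $P_n[W\{Y-b_3(\hat\theta_K)\}]=0$ one order further. By (11) and (12),

$$
\Sigma(\hat\alpha_K-\alpha_0)=P_n(\xi W)-\bar P_n(\omega Wt)-\tfrac12P[b_3''(\theta_0)Wt^2]+o_p(R).
$$

Let $\chi\in M_K$ represent the functional $f\mapsto\bar P_n(\omega Wf)$. It depends only on the covariates, and $P_n\chi^2+\|\chi\|^2=O_p(N/n)$ by Lemma 3. By (11),

$$
\bar P_n(\omega Wt)=\langle\chi,\zeta\rangle+\Delta_K=P_n(\xi\chi)+\Delta_K .
$$

Hoeffding's inequality given the covariates, with a union bound over $K$, shows that $P_n(\xi\chi)=O_p\{(N\log n)^{1/2}/n\}=o_p(n^{-1/2})$ uniformly.

Put $s=\hat g_K-g_0$. By (22), replacing $t$ by $s$ in the quadratic term costs $o_p(R+n^{-1/2})$. By Theorem 1(b), $\|s\|^2=R+o_p(R+n^{-1/2})$. Since $b_3''=b_3'(1-2b_3)$,

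$$
-P[b_3''(\theta_0)Ws^2]=c_0\int s^2(z)\int_{-1}^1w\,b_3(\alpha_0w+g_0(z))\,dw\,dz\ge c\|s\|^2 .
$$

Here $c_0>0$, and the inner integral is continuous in $z$ and positive because $b_3$ increases and $\alpha_0>0$. Hence

$$
n^{1/2}\Sigma(\hat\alpha_{\tilde K}-\alpha_0)\ge n^{1/2}P_n(\xi W)+cn^{1/2}R_{\tilde K}-o_p(1).
$$

Suppose the left side has the same normal limit as the first term on the right. Taking expectations of the arctangent of both sides then forces $n^{1/2}R_{\tilde K}=o_p(1)$. This proves (a).

For (b), Step 2 of Section 6.2 and (17) remain valid, now with $\kappa<1$. If the convergence held, (a) would give $nR_{\hat K}=o_p(n^{1/2})$. Take $L=L_m$ as in Section 6.3, so that $N_L\asymp n^{1/2}$ and $n\rho_L^2=o_p(n^{1/2})$. Theorem 1(b) gives $\Lambda_L-\Lambda_{\hat K}=N_L+o_p(n^{1/2})$, which contradicts (17). □

## 7. Proof of Proposition 1

Let $X$ have density $\{1+3h(z)w\}/2$, where $|h|\le1/7$. Then $Z$ is uniform and $E(W\mid Z)=h$. Put

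$$
\mathcal B_K(h,g)=\int_0^1(h-\pi_Kh)(g-\pi_Kg)\,dz .
$$

By (3), (4), Theorem 1(c) and Lemma 3(a), uniformly on $\mathscr A_n$,

$$
\hat\alpha_K-\alpha_0=\Sigma_K^{-1}\mathcal B_K(h,g_0)+O_p\{(\log n/n)^{1/2}+R_K\}. \tag{23}
$$

Choose a nonzero $\Psi\in C_c^\infty(0,1)$ such that $\psi=\Psi^{(v+1)}$ has $|\psi|_\infty\le1$. For even $L$ let $\psi_L(z)=\sum_{k=L/2}^{L-1}\psi(Lz-k)$. Each summand is orthogonal to polynomials of degree $v$, and fewer than $K$ of their supports contain a knot. Hence

$$
\|\psi_L-\pi_K\psi_L\|^2\ge c\qquad(K\le L/4). \tag{24}
$$

For every $f\in C^\infty[0,1]$ we also have, uniformly in $K$,

$$
|\mathcal B_K(\psi_L,f)|\le C_fL^{-v-1}. \tag{25}
$$

To see this, integrate by parts $v+1$ times. It then suffices to bound the total variation of $(\pi_Kf)^{(v)}$. By scaling, its jump at a knot is at most $CK^{v+1/2}\|\pi_Kf-q\|_{L_2(I)}$, where $I$ is the union of the two adjacent cells and $q$ is any polynomial of degree $v$. Take $q$ to be the Taylor polynomial of $f$ and sum over the knots. The total is at most $CK^{v+1}\|\pi_Kf-f\|+C|f^{(v+1)}|_\infty\le C_f$.

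Now define

$$
h=\sum_{l\ge1}8^{-l}\psi_{L_l},\qquad g_0=z^{v+1}+\sum_{l\ge1}8^{-l}L_l^{-p}\psi_{L_l},
$$

with partial sums $h^{(l)}$ and $g^{(l)}$. For any choice of the even integers $L_l$, we have $|h|\le1/7$ and $g_0\in\mathcal H^p$. Put

$$
n_l=\lceil L_l^{2p+1/2}\rceil,\qquad\mathscr T_l=\{K:n_l^{1/(4v+4)}\le K\le L_l/4\}.
$$

Suppose $L_1,\dots,L_{l-1}$ are fixed. By (25), as $L_l\to\infty$ and uniformly in $K$,

$$
\mathcal B_K(h^{(l)},g^{(l)})=\mathcal B_K(h^{(l-1)},g^{(l-1)})+8^{-2l}L_l^{-p}\|\psi_{L_l}-\pi_K\psi_{L_l}\|^2+O(L_l^{-v-1}).
$$

On $\mathscr T_l$ the first term on the right is $O(K^{-2v-2})=O(n_l^{-1/2})$. By (24) and $p<v+1$, we can choose $L_l>L_{l-1}$ so large that

$$
n_l^{1/2}\mathcal B_K(h^{(l)},g^{(l)})\ge L_l^{1/5}+1\quad\text{on }\mathscr T_l .
$$

For $l\ge2$ we also require that the $l$th step change every $\mathcal B_K$ by at most $2^{-l}n_{l-1}^{-1/2}$. Passing to the limit gives

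$$
n_l^{1/2}\mathcal B_K(h,g_0)\ge L_l^{1/5}\qquad(K\in\mathscr T_l). \tag{26}
$$

On $[0,1/2]$ we have $g_0=z^{v+1}$. Polynomial approximation on each cell, together with (3), gives $\rho_K\ge cK^{-v-1}$. The assumption on $R_{\tilde K}$ therefore implies $\tilde K^{-2v-2}=o_p(n^{-1/2})$ and $\tilde K=O_p(n^{1/(2p+1)})$. Thus $P(\tilde K\in\mathscr T_l)\to1$ along $n=n_l$. Since $\Sigma_K$ is bounded and $L_l^{1/5}/(\log n_l)^{1/2}\to\infty$, the proposition follows from (23) and (26). □

## REFERENCES

ADAMCZAK, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* **13** 1000–1034.

BICKEL, P. J. and RITOV, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

CHEN, H. (1995). Asymptotically efficient estimation in semiparametric generalized linear models. *Ann. Statist.* **23** 1102–1129.

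CHEN, H. and SHIAU, J.-J. H. (1994). Data-driven efficient estimators for a partially linear model. *Ann. Statist.* **22** 211–237.

DE BOOR, C. (1978). *A Practical Guide to Splines*. Springer, New York.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DEVORE, R. A. and POPOV, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305** 397–414.

DONALD, S. G. and NEWEY, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50** 30–40.

GU, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

HIRSHBERG, D. A. and WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

HUANG, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

LEEB, H. and PÖTSCHER, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* **21** 21–59.

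LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

MAMMEN, E. and VAN DE GEER, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25** 1014–1035.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

QIU, H., LUEDTKE, A. and CARONE, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli* **27** 2300–2336.

RICE, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

RIVOIRARD, V. and ROUSSEAU, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* **40** 1489–1523.

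ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS, Beachwood, OH.

SCHUMAKER, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

SHIBATA, R. (1981). An optimal selection of regression variables. *Biometrika* **68** 45–54.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

WANG, L., LIU, X., LIANG, H. and CARROLL, R. J. (2011). Estimation and variable selection for generalized additive partial linear models. *Ann. Statist.* **39** 1827–1851.
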